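\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Maj}{\mathrm{Maj}}

\title{Early Stopping beyond One Step:\\
the Worst-Case Generalization Loss of Gradient Descent\\
in terms of Time, Width and Learning Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The one-step early stopping strategy of Martin Xavier, Chamoin, Jerray and
Fribourg relies on a bound of order $\tau/\sqrt n$ for the generalization loss
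of a network with one hidden layer, where $n$ is the sample size and $\tau$ the
normalized training time. We determine, up to logarithmic factors, how far this
bound can be improved. After one step of gradient descent the worst case is
$\tau/n$. From the second step on, for $m$ neurons, it is
$\min\{\tau/\sqrt n,\ m^{1/4}\sqrt{\tau/n}\}$. An underparameterized network can
therefore start to overfit at time $n/\sqrt m$, and no earlier. The upper bound
holds for all $1$-Lipschitz activations and all learning rates. The lower bound
is reached by a ReLU network in two steps. If the learning rate is limited to
$\beta$ over the top eigenvalue of the neural tangent kernel, the worst case for
ReLU becomes $\sqrt{\tau\min\{\tau,\sqrt m,\beta\}/n}$, whereas the worst case
over all activations does not change.
\end{abstract}

\section{Introduction}
Early stopping rests on the idea that a neural network (NN) needs time to fit
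the noise in its sample. Martin Xavier, Chamoin, Jerray and Fribourg~\cite{X}
turn this idea into a stopping rule. They bound the distance by which gradient
descent (GD) moves each neuron, and deduce from Rademacher complexity a bound on
the generalization loss $G$, that is, the population loss minus the empirical
loss. They stop after one step, having observed that their criterion for a
further step fails in practice. Their argument applies to every width $m$ and
every $1$-Lipschitz activation.

More precisely, let $n$ be the sample size and $\tau$ the sum of the normalized
learning rates. For any number of steps, the argument of~\cite{X} gives a bound
of order $\tau/\sqrt n$. It treats all networks within a given distance of the
initial one alike, although GD may be unable to reach the bad ones. We ask how
large $G$ can be on the networks that GD does reach.

Table~\ref{tab} gives the answer. In it, $\beta$ bounds the product of the
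learning rate and the top eigenvalue of the neural tangent kernel (NTK). The
first step is much safer than the bound of~\cite{X} suggests. The second step
already reaches the worst case for any number of steps, and in narrow networks
this worst case grows as the \emph{fourth root} of the width.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
 & order of $G$ & overfitting time & proved in\\ \hline
bound of \cite{X} & $\tau/\sqrt n$ & $\geq\sqrt n$ & \\ \hline
one step & $\tau/n$ & $n$ & Thm.~\ref{th:one}, Rem.~\ref{rk:one}\\ \hline
$\geq2$ steps, ReLU, $\beta\geq\frac12$ & $\sqrt{\tau\min\{\tau,\sqrt m,\beta\}/n}$
 & $n/\min\{\sqrt n,\sqrt m,\beta\}$ & Thms.~\ref{th:up}, \ref{th:low}\\ \hline
worst activation, any $\beta>0$ & $\sqrt{\tau\min\{\tau,\sqrt m\}/n}$
 & $n/\min\{\sqrt n,\sqrt m\}$ & Thms.~\ref{th:up}, \ref{th:small}\\ \hline
\end{tabular}
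\caption{Worst-case generalization loss while it is below $1$, up to powers of
$\log n$ and an additive $n^{-1/2}$. The overfitting time is the value of $\tau$
at which the second column equals $1$.}
\label{tab}
\end{table}

\subsection*{Comparison with related work}
The approach of~\cite{X} has since been developed for linear models~\cite{Hoang},
again through upper bounds. For smooth activations and small learning rates,
algorithmic stability gives $\E G=O(\tau/n)$ in wide networks~\cite{RK,LJY}. The
condition in~\cite{LJY} is $m\gtrsim\tau^2+\tau^5/n^2$. Our upper bound improves
on~\cite{X} in the opposite regime $m\ll\tau^2$, and needs neither smoothness nor
small learning rates.

Bubeck, Eldan, Lee and Mikulincer~\cite{BELM} show that a total weight of about
$\sqrt n$ is necessary and sufficient to fit random labels. This is the closest
tightness result for the Rademacher bound that we know, but their networks are
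not produced by GD. Daniely~\cite{Dan} shows that one large GD step can memorize,
and minimizes the number of parameters rather than the time. The lower bounds
for GD in~\cite{AKL,BL} concern specially designed convex losses. Montanari and
Urbani~\cite{MU} ask how the onset of overfitting depends on the width, and study
this by dynamical mean field theory for gradient flow on Gaussian data. We know
of no earlier matching worst-case bounds in terms of time and width.

Our constructions borrow three ideas. Amplifying chance correlations with the
labels is the boosting attack of adaptive data analysis~\cite{Dwork,BH}. The
Fourier coefficients of majority are used in~\cite{Barak} to relate ReLU neurons
to parities. Encoding the sample in the iterate, as we do for
Theorem~\ref{th:small}, is a device from stochastic convex optimization~\cite{SSK}.

\section{Preliminaries}
\subsection*{Notation}
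We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm and $\I\{\cdot\}$
for indicators. The letters $c,C$ stand for positive absolute constants that may
change from line to line, and $A\asymp B$ means $cB\leq A\leq CB$. Throughout,
$n$ exceeds a large absolute constant and $\delta\in(0,1/2)$.

\subsection{Gradient descent and training time}
The model is that of~\cite{X}:
\[
f(W,x)=\frac1\mu\sum_{r=1}^m a_r\zeta(w_r^\top x),\qquad x\in\R^d,\ \|x\|=1.
\]
The signs $a_r\in\{\pm1\}$ are fixed, and $\zeta$ is $1$-Lipschitz with
$\zeta(0)=0$. Where $\zeta$ is not differentiable, $\zeta'$ is any fixed value in
$[-1,1]$. The sample $S=\{(x_i,y_i)\}_{i=1}^n$ is i.i.d.\ from a distribution
$\cD$ with $|y|\leq1$, and is independent of $a$ and $W(t_0)$. The training
errors are $v_i=f(W,x_i)-y_i$. Step $k$ of GD on $\frac12\|v\|^2$ has learning
rate $\eta_k\geq0$ and leads from $W(t_{k-1})$ to $W(t_k)$. The NTK matrix is
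$H_{ij}=\langle\nabla_Wf(W,x_i),\nabla_Wf(W,x_j)\rangle$, and $\lambda_1(t)$ is
its top eigenvalue at $W(t)$.

The \emph{normalized learning rate} is $h_k=\eta_knm/\mu^2$. Multiplying the
weights by $m/\mu$ and $\eta_k$ by $(m/\mu)^2$, and replacing $\zeta(z)$ by
$\frac m\mu\zeta(\frac\mu mz)$, reduces the model to the case $\mu=m$. This
preserves the outputs, $h_k$, $\eta_k\lambda_1$ and the ReLU function. We
therefore assume $\mu=m$, so that
\begin{equation}\label{eq:gd}
w_r(t_k)=w_r(t_{k-1})-\frac{h_ka_r}{n}\sum_{i=1}^n
v_i(t_{k-1})\,\zeta'\big(w_r(t_{k-1})^\top x_i\big)\,x_i .
\end{equation}
Let $\Sigma_S=\frac1n\sum_ix_ix_i^\top$. Since $|\zeta'|\leq1$,
\begin{equation}\label{eq:lam}
\eta_k\lambda_1(t_{k-1})\leq h_k\lambda_{\max}(\Sigma_S)\leq h_k .
\end{equation}

\begin{definition}
For $\tau>0$ and $\beta\in(0,\infty]$, a \emph{$(\tau,\beta)$-run} is a finite
sequence of GD steps such that $\sum_kh_k\leq\tau$, every step has
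$\eta_k\lambda_1(t_{k-1})\leq\beta$, and every iterate, including the first and
the last, has $|f|\leq1$ on the support of $\cD$. The number of steps and the
rates may depend on $S$. We put
\[
\Lambda_\beta=\sqrt{\frac{\tau\min\{\tau,\sqrt m,\beta\}}{n}} .
\]
\end{definition}
The bound on $f$ gives the boundedness hypothesis of~\cite{X} with $M_k=2$.
Other ranges follow by scaling. The learning rate $\beta/\lambda_1$ of~\cite{X}
has $\beta<1$.

\subsection{Rademacher complexity, stability and generalization loss}
Let $\E_\cD$ and $\E_S$ denote averages over $\cD$ and over $S$. Put
$L_\cD=\E_\cD(f-y)^2$, $L_S=\E_S(f-y)^2$ and $G=L_\cD-L_S$. For a run, $G$ is
evaluated at the last iterate. In our notation, the argument of~\cite{X} adds
$16h_k\|v(t_{k-1})\|_1/n^{3/2}\leq32h_k/\sqrt n$ to its bound on $G$ at step $k$,
hence at most $32\tau/\sqrt n$ in total. We use three known results.

\begin{proposition}\label{pr:known}
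\begin{enumerate}
\item[(a)] {\rm\cite{BM,NTS}} Let $\phi(\cdot,y)$ be $K_1$-Lipschitz with values
in $[0,K_2]$. With probability at least $1-\delta$, all ReLU networks with
$\frac1m\sum_r\|w_r\|\leq R$ satisfy
\[
|(\E_\cD-\E_S)\,\phi(f(x),y)|\leq C\big(K_1R+K_2\sqrt{\log(2/\delta)}\big)/\sqrt n .
\]
\item[(b)] {\rm\cite{BKZ}} Suppose that a loss has values in $[0,K_2]$, and that
replacing one sample point changes the loss of an algorithm's output by at most
$K_1$ at every test point. With probability at least $1-\delta$, the population
and empirical losses of the output differ by at most
$C\big(K_1\log n\log(1/\delta)+K_2\sqrt{\log(1/\delta)/n}\big)$.
\item[(c)] {\rm(Sudakov's inequality, see \cite{Ver})} If
$\E\sup_{z\in\mathcal Z}g^\top z\leq K$ for a standard Gaussian vector $g$, then
$\mathcal Z\subset\R^d$ is covered by at most $\exp(CK^2/\rho^2)$ balls of
radius $\rho$, for every $\rho>0$.
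\end{enumerate}
\end{proposition}
We apply them to the truncated loss $\phi_0(z,y)=\min\{(z-y)^2,4\}$. It is
$4$-Lipschitz and agrees with the quadratic loss along a run.

\subsection{Sketch of the method}
By~\eqref{eq:gd}, a neuron moves by a combination of the inputs whose
coefficients are \emph{each} at most $2\tau/n$. Such combinations fill only a
small part of the ball used in~\cite{X}, and covering this part gives the upper
bound.

For the lower bound we use labels that are essentially pure noise. In a very
short first step, each neuron measures the chance correlation of the labels with
a parity function. This measurement decides whether one frequent input activates
the neuron, so the second step turns it into a large displacement. The
displacements cancel at almost all inputs but add up at the training inputs. With
$m$ neurons, the cancellation is accurate enough for a time of about $\sqrt m$.
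Using about $\tau/\sqrt m$ orthogonal copies of the construction gives the factor
$m^{1/4}$.

\section{Matching Bounds on the Generalization Loss}
We begin with the single step considered in~\cite{X}.

\begin{theorem}[One step]\label{th:one}
Let $\tau\leq n$. With probability at least $1-\delta$, every $(\tau,\infty)$-run
consisting of one step satisfies
\[
G\leq C\Big(\frac\tau n\log n\,\log\frac n\delta+\sqrt{\frac{\log(n/\delta)}{n}}\Big).
\]
\end{theorem}
\begin{proof}
Fix $h_1\leq\tau$. The terms of the sum in~\eqref{eq:gd} have norm at most $2$,
and for $k=1$ each depends on one sample point only. Replacing a point therefore
moves each neuron by at most $4\tau/n$, and changes $\phi_0$ by at most
$16\tau/n$. Apply Proposition~\ref{pr:known}(b), with a union bound, to the at
most $n^2+1$ multiples of $1/n$ in $[0,\tau]$. Rounding $h_1$ down to such a
multiple changes $\phi_0$ by at most $8/n$.
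\end{proof}

\begin{remark}\label{rk:one}
The term $\tau/n$ is necessary. Take inputs uniform on the standard basis of
$\R^{n^3}$, independent uniform labels $\pm1$, the ReLU activation, balanced
signs $a_r$ and $h_1=\tau$. With probability at least $1-1/n$ the $x_i$ are
distinct. If the initial weights have positive entries and tend to $0$, then
$f(W(t_1),x_i)\to\tau y_i/(2n)$. As $L_\cD\geq1$, we get $G\geq\tau/(2n)$ for small
initial weights.
\end{remark}

We now allow any number of steps.

\begin{theorem}[Upper bound]\label{th:up}
Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] For any given activation and initialization, every $(\tau,\infty)$-run
satisfies $G\leq C\Lambda_\infty+C\sqrt{\log(2/\delta)/n}$.
\item[(b)] For ReLU, if $\max_r\|w_r(t_0)\|\leq1$, $\tau\geq1$ and
$\beta\geq1/2$, every $(\tau,\beta)$-run satisfies
$G\leq C\Lambda_\beta+C\sqrt{\log(2/\delta)/n}$.
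\end{enumerate}
\end{theorem}
\begin{proof} See Appendix (Section~\ref{app:up}). \end{proof}

For the lower bounds, put
$\Psi_\beta=\min\{\Lambda_\beta/\log^4n,\ 1/\log^{10}n\}$ and assume
\begin{equation}\label{eq:hyp}
\begin{gathered}
\tau\geq1,\qquad m\geq\log^7n,\qquad d\geq m+n,\\
\text{each sign occurs at least $m/4$ times in $a$,}\\
w_1(t_0),\dots,w_m(t_0)\text{ are linearly independent.}
\end{gathered}
\end{equation}
Uniform signs and Gaussian weights of any positive variance meet the last two
conditions with probability at least $1-2e^{-m/8}$. In particular the initial
weights may be almost zero, as in~\cite{X}. We first describe an idealized form
of two GD steps.

\begin{definition}\label{def:limit}
Let $\cD_0$ have finite support, let $h>0$, and let $T_1,\dots,T_m$ be real
functions on this support, called \emph{tables}. For a sample $S$ put
\[
g_r=\frac1n\sum_i\I\{T_r(x_i,y_i)>0\}\,y_ix_i,\qquad
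\Delta_r=\frac{ha_r}{n}\sum_i\I\{T_r(x_i,y_i)+a_rg_r^\top x_i>0\}\,y_ix_i .
\]
The \emph{limit network} $f_*$ is the ReLU network with weights $\Delta_r$. The
tables are \emph{tie-free} if $T_r(x,y)$ and $T_r(x,y)+a_rg_r^\top x$ are nonzero
for all $r$, all $(x,y)$ in the support and all samples of size $n$.
\end{definition}

\begin{proposition}\label{pr:limit}
Assume~\eqref{eq:hyp} and $\beta\in[1/2,\infty]$. There are a finitely supported
$\cD_0$, with unit inputs in $\R^n$ and labels $\pm1$, a number $h\leq\tau/20$
and tie-free tables such that, with probability at least $1-C/n$,
\begin{equation}\label{eq:limit}
|f_*|\leq\tfrac14\ \text{ on the support},\qquad
h\lambda_{\max}(\Sigma_S)\leq\beta/2,\qquad G[f_*]\geq c\Psi_\beta .
\end{equation}
\end{proposition}
\begin{proof} See Appendix (Section~\ref{app:limit}). \end{proof}

This leads to the main result.

\begin{theorem}[Lower bound in two steps]\label{th:low}
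Assume~\eqref{eq:hyp}, let $\beta\in[1/2,\infty]$, and let $\zeta$ be ReLU. There
are a distribution $\cD$ and rates $h_1,h_2$, fixed before the sample is drawn,
such that with probability at least $1-C/n$ the two GD steps form a
$(\tau,\beta)$-run and
\[
G\geq c\,\min\left\{\frac1{\log^4n}\sqrt{\frac{\tau\min\{\tau,\sqrt m,\beta\}}{n}},\
\frac1{\log^{10}n}\right\}.
\]
\end{theorem}
\begin{proof}
Take $\cD_0$, $h$ and the tables from Proposition~\ref{pr:limit}, and embed the
inputs isometrically in the orthogonal complement of the $w_r(t_0)$. By linear
independence, for each $(x,y)$ in the support there is a vector $\hat T(x,y)$
with $w_r(t_0)^\top\hat T(x,y)=T_r(x,y)$ for all $r$. Let $\cD$ be the image of
$\cD_0$ under
\[
(x,y)\mapsto(x^\varepsilon,y),\qquad
x^\varepsilon=\frac{x+\varepsilon\hat T(x,y)}{\|x+\varepsilon\hat T(x,y)\|},
\]
and take $h_1=\varepsilon$, $h_2=h$. We let $\varepsilon\to0$ with everything else
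fixed. There are finitely many samples, so the estimates below are uniform in $S$.

We have $w_r(t_0)^\top x^\varepsilon=\varepsilon T_r(x,y)+O(\varepsilon^2)$, hence
$v_i(t_0)=-y_i+O(\varepsilon)$. As the tables are tie-free, \eqref{eq:gd} gives
$w_r(t_1)=w_r(t_0)+\varepsilon a_rg_r+O(\varepsilon^2)$. Therefore
\[
w_r(t_1)^\top x^\varepsilon=\varepsilon\big(T_r(x,y)+a_rg_r^\top x\big)+O(\varepsilon^2).
\]
In the same way $v_i(t_1)=-y_i+O(\varepsilon)$ and
$w_r(t_2)=w_r(t_0)+\Delta_r+O(\varepsilon)$. The outputs are thus
$O(\varepsilon)$ at $t_0$ and $t_1$, and
$f(W(t_2),x^\varepsilon)=f_*(x)+O(\varepsilon)$. For small $\varepsilon$, the claim
follows from~\eqref{eq:lam} and~\eqref{eq:limit}.
\end{proof}

For ReLU, a small $\beta$ lowers the worst case. Under the hypotheses
of~\cite{X}, which allow every $1$-Lipschitz activation, it does not.

\begin{theorem}[Lower bound with small learning rates]\label{th:small}
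Assume~\eqref{eq:hyp} and let $\beta>0$. There are a piecewise linear
$1$-Lipschitz activation with $\zeta(0)=0$, a distribution, a constant learning
rate and a number of steps such that, with probability at least $1-C/n$, GD
performs a $(\tau,\beta)$-run with $G\geq c\Psi_\infty$.
\end{theorem}
\begin{proof} See Appendix (Section~\ref{app:small}). \end{proof}

\begin{remark}
Let $\log^7n\leq m\leq n$. The bound $\tau/\sqrt n$ is uninformative beyond
$\tau=\sqrt n$. Theorem~\ref{th:up} guarantees $G\leq o(1)$ as long as
$\tau=o(n/\sqrt m)$, and at $\tau=n/\sqrt m$ our lower bounds give
$G\geq c/\log^{10}n$. For instance, if $m=\sqrt n$ and $\tau=n^{3/4}$, one step
has $G\leq n^{-1/4+o(1)}$, while two steps with the same time budget can have
$G\geq n^{-o(1)}$.
\end{remark}

\subsection*{Overparameterized case}
If $m\geq\tau^2$, then $\Lambda_\infty=\tau/\sqrt n$. In particular, for $m\geq n$
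the iterated bound of~\cite{X} is optimal up to logarithmic factors in the whole
range $1\leq\tau\leq\sqrt n$. Adding neurons does not improve it, since
Theorems~\ref{th:low} and~\ref{th:small} hold for arbitrarily large $m$.

\medskip
In these two theorems the distribution depends on the initialization. This is
enough to prove optimality, because the bound of~\cite{X} is stated for each
given initialization and all distributions. For ReLU and $\beta<1$, the
dependence can be removed, together with the logarithms and the condition on $m$.

\begin{example}\label{ex}
Let $\beta\in(0,1)$, let $D\leq n/\log^2n$ be a positive integer, and put
$\tau=\beta D$. In each of $D$ orthogonal planes, take unit vectors $e_b,e'_b$
with $e_b^\top e'_b=1/2$. The distribution chooses $b\in[D]$ uniformly. It returns
$(e_b,1)$ with probability $\varrho$, a small absolute constant, and otherwise
returns $e'_b$ with a uniform label $\pm1$. Take a ReLU network of any width, with
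independent uniform signs and weights $w_r(t_0)\sim\mathcal N(0,\sigma^2I)$, and
let $h_1=\sqrt\sigma$, $h_2=\tau/2$. For all sufficiently small $\sigma$, with
probability at least $c$ over the sample and the initialization, the two steps
form a $(\tau,\beta)$-run and
\[
G\geq c\sqrt{\beta\tau/n}.
\]
The proof is in the Appendix (Section~\ref{app:ex}). For $\beta\geq1/2$ and
$\tau\geq1$ this matches Theorem~\ref{th:up}(b) up to a constant factor.
\end{example}

\section{Final Remarks}
We have determined, up to logarithmic factors, the best bound on the
generalization loss that can be expressed through $n$, $m$, $\tau$ and $\beta$ in
the setting of~\cite{X}. The bound $\tau/\sqrt n$ can be improved for one step,
for narrow networks, and for ReLU with moderate learning rates. It cannot be
improved in general. The jump between the first and the second step also gives a
worst-case reason to single out one-step stopping.

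The results concern orders of magnitude. We have not optimized the constants or
the powers of $\log n$, and our lower bounds stop growing at $1/\log^{10}n$. The
activation in Theorem~\ref{th:small} is built for the purpose, so better bounds
may hold for a fixed smooth activation such as $\tanh$. Finally, for large $\beta$
we do not know whether Theorem~\ref{th:low} holds with a distribution chosen
before a Gaussian initialization is drawn.

\section{Appendix: Proof of Theorem~\ref{th:up}}\label{app:up}
(a) Let $S'=\{(x'_i,y'_i)\}$ be an independent copy of $S$, and let
\[
\mathcal Z=\Big\{\frac1n\sum_{i=1}^n(c_ix_i+c'_ix'_i):\ |c_i|,|c'_i|\leq1\Big\},
\qquad
\mathcal W=\prod_{r=1}^m\big(w_r(t_0)+2\tau\mathcal Z\big).
\]
By~\eqref{eq:gd} and $|v_i\zeta'|\leq2$, every run on $S$ ends in $\mathcal W$. We
compute all losses with $\phi_0$. For a fixed $W$, Chebyshev's inequality gives
$L_{S'}\geq L_\cD-4/\sqrt n$ with probability at least $1/2$. Hence, for every
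$u>0$,
\begin{equation}\label{eq:ghost}
\Pr\big(\text{some run has }G>u+4/\sqrt n\big)
\leq2\Pr\Big(\sup_{W\in\mathcal W}(L_{S'}-L_S)>u\Big).
\end{equation}
The set $\mathcal W$ does not change if the $i$-th points of $S$ and $S'$ are
exchanged. The last supremum therefore has the same law as
$\sup_{\mathcal W}X_W$, where
\[
X_W=\frac1n\sum_i\epsilon_i\big(\phi_0(f(W,x'_i),y'_i)-\phi_0(f(W,x_i),y_i)\big)
\]
and the $\epsilon_i$ are independent uniform signs. We condition on $S$ and $S'$.

For a standard Gaussian $g$ we have
$\E\sup_{z\in\mathcal Z}g^\top z=\frac1n\sum_i\E(|g^\top x_i|+|g^\top x'_i|)\leq2$.
By Proposition~\ref{pr:known}(c), $\mathcal W$ is covered by at most
$\exp(Cm/\rho^2)$ \emph{cells}, each a product of $m$ balls of radius $2\tau\rho$.
For one such ball $\mathcal B$, whatever its center, the contraction lemma gives
\[
\E\sup_{w\in\mathcal B}\frac1n\sum_i\epsilon_ia_r\zeta(w^\top x_i)
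\leq\E\sup_{w\in\mathcal B}\frac1n\sum_i\epsilon_iw^\top x_i
\leq\frac{2\tau\rho}{\sqrt n}.
\]
Averaging over $r$, applying the contraction lemma to $\phi_0$, and doing the same
for $S'$, we find that the supremum of $X_W$ over a cell has mean at most
$16\tau\rho/\sqrt n$. Changing one sign changes this supremum by at most $8/n$.
McDiarmid's inequality and a union bound over the cells give, with probability at
least $1-\delta/2$,
\[
\sup_{\mathcal W}X_W\leq\frac C{\sqrt n}
\Big(\tau\rho+\frac{\sqrt m}{\rho}+\sqrt{\log(2/\delta)}\Big).
\]
If $\sqrt m\leq\tau$, take $\rho=m^{1/4}/\sqrt\tau$. Otherwise take $\rho=2$. Then
one cell suffices, because $\mathcal Z$ lies in the ball of radius $2$, and the
middle term is absent. In both cases~\eqref{eq:ghost} gives the claim.

\medskip
(b) Let $P_k=\frac1m\sum_r\|w_r(t_k)\|^2$. For ReLU we have $z\zeta'(z)=\zeta(z)$.
So \eqref{eq:gd} gives, with $v$ and $H$ taken at $t_{k-1}$,
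\[
P_k-P_{k-1}=-\frac{2h_k}{n}\sum_iv_i(v_i+y_i)+\frac{h_k\eta_k}{n}\,v^\top Hv
\leq\frac{h_k}{2}+4\beta h_k .
\]
Thus $P_k\leq1+\tau/2+4\beta\tau\leq7\beta\tau$. Apply
Proposition~\ref{pr:known}(a) with $R=\sqrt{7\beta\tau}$, and combine the result
with part~(a), each with $\delta/2$ in place of $\delta$. \qed

\section{Appendix: Proof of Proposition~\ref{pr:limit}}\label{app:limit}
\subsection*{Parameters}
Let $\ell$ be the least integer with $\ell\geq3\log_2n$ and
$\ell\equiv1\pmod4$. Put
\begin{gather*}
s_*=\min\{\tau,\sqrt m,\beta,\sqrt n\},\qquad s=\frac{s_*}{\ell^3},\qquad
D=\Big\lfloor\min\Big\{\frac\tau{20s},\frac n{\ell^8},\frac n{s_*^2}\Big\}\Big\rfloor,\\
N=n/D,\qquad h=sD,\qquad \Gamma=s/\sqrt N .
\end{gather*}
Then $s_*\geq1/2$, $D\geq1$, $h\leq\tau/20$ and
\begin{equation}\label{eq:par}
N\geq\ell^8,\qquad m\geq c\ell^7,\qquad
c\min\{\ell^{-3/2}\Lambda_\beta,\ \ell^{-7}\}\leq\Gamma\leq\ell^{-3}.
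\end{equation}
The upper bound on $\Gamma$ comes from $N\geq s_*^2$. For the lower bound, the
three terms defining $D$ make $\Gamma=s\sqrt{D/n}$ of order
$\ell^{-3/2}\sqrt{s_*\tau/n}$, $s_*\ell^{-7}$ and $\ell^{-3}$ respectively, and
$\sqrt{s_*\tau/n}\geq\min\{\Lambda_\beta,1\}$.

\subsection*{The distribution}
The inputs lie in $D$ orthogonal subspaces of dimension $2\ell+1$, called
\emph{blocks}. Note that $D(2\ell+1)\leq n$. We describe one block, with
orthonormal basis $e_0,\dots,e_{2\ell}$. Its inputs are the \emph{axes} $\pm e_j$
and the \emph{codewords}
\[
x_q=b\Big(\frac{e_0}{2}+\sum_{j\in q}e_j\Big),\qquad
q\subset[2\ell],\quad|q|=\ell,\qquad b=(\ell+\tfrac14)^{-1/2}.
\]
The distribution $\cD_0$ chooses a block uniformly, and then a uniform axis or a
uniform codeword with probability $1/2$ each. The label is an independent uniform
sign. Each labelled axis has probability $p=1/(8(2\ell+1)D)$. We put
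$\gamma=hp\asymp s/\ell$, so that $\Gamma\leq C\gamma\ell^{-3}$.

For $\omega\in\{\pm1\}^{2\ell}$ let $\chi_q(\omega)=\prod_{j\in q}\omega_j$ and
$\Maj_q(\omega)=\mathrm{sign}(\sum_{j\in q}\omega_j)$. For uniform $\omega$,
\begin{equation}\label{eq:four}
\E[\chi_{q'}\Maj_q]=\alpha\,\I\{q=q'\},\qquad
\alpha=2^{1-\ell}\binom{\ell-1}{(\ell-1)/2}\asymp\ell^{-1/2}.
\end{equation}
Indeed, if $q'\neq q$, averaging over a coordinate in $q'\setminus q$ gives $0$.
If $q'=q$, averaging over one coordinate in $q$ gives $0$ unless the other
$\ell-1$ coordinates in $q$ sum to $0$, and in that case it gives
$(-1)^{(\ell-1)/2}=1$.

Let $Y(x)$ be the sum of the labels of the sample points with input $x$. Let
$Z=C_0\sqrt{\ell N}$, where $C_0$ is a large absolute constant. A sample is
\emph{good} if:
\begin{enumerate}
\item[(G1)] each block contains at most $2N$ sample points, and the number of
occurrences of each labelled axis is within $C_0\sqrt N$ of $np$;
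\item[(G2)] at least $n/3$ sample inputs are codewords, and no codeword occurs
twice;
\item[(G3)] in each block, $|\sum_qY(x_q)\psi(q)|\leq Z$ whenever $\psi(q)$ is
$\chi_q(\omega)$, $\chi_q(\omega)\I\{j\in q\}$ or $\Maj_q(\omega)$ for some
$\omega$ and $j$.
\end{enumerate}
Taking $\omega=(1,\dots,1)$ shows that (G3) covers $\psi=1$ and
$\psi=\I\{j\in q\}$.

Conditions (G1) and (G3) involve $e^{O(\ell)}$ sums of $n$ independent terms
bounded by $1$. The sums in (G3) are centered. All variances are at most $N$, and
those of the axis counts are at most $N/\ell$. As $N\geq\ell^8$, Bernstein's
inequality bounds each failure probability by $2e^{-C_0^2\ell/3}$. For (G2), the
number of codewords in the sample is binomial with mean $n/2$, and a repetition
has probability at most $n^2/\binom{2\ell}{\ell}\leq n^22^{-\ell}\leq1/n$. So the
sample is good with probability at least $1-C/n$. By (G1) and the orthogonality
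of the blocks, a good sample has $h\lambda_{\max}(\Sigma_S)\leq2h/D=2s\leq\beta/2$.

\subsection*{The tables}
Form $\lceil m/4\rceil$ disjoint pairs of neurons with opposite signs. The other
neurons get the table $-2$, so their $\Delta_r$ is $0$. For each pair and each
block, draw independently, and independently of $S$, a uniform \emph{type}
\[
(\omega,u,\xi,\theta)\in\{\pm1\}^{2\ell}\times\{\pm1\}\times\{\pm1\}\times(0,Z).
\]
On this block both neurons of the pair get the table
\[
T(e_j,\omega_j)=2\quad(j\in[2\ell]),\qquad
T(x_q,\pm1)=2\xi\chi_q(\omega),\qquad
T(ue_0,\xi)=-\frac{b\theta}{2n},
\]
with $T=-2$ at all other labelled points. We call $(ue_0,\xi)$ the \emph{switch}.

Since $\|g_r\|\leq1$, the two indicators of Definition~\ref{def:limit} agree at
every point except the switch. Only codewords contribute to $g_r^\top e_0$, so
\[
g_r^\top e_0=\frac{bz}{2n},\qquad
z=\sum_qY(x_q)\frac{1+\xi\chi_q(\omega)}{2}\in\mathbb Z .
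\]
For the neuron of sign $\pm$, the second indicator at the switch is therefore
$I_\pm=\I\{\pm uz>\theta\}$. Almost surely no $\theta$ is an integer, and then the
tables are tie-free.

\subsection*{The output of a pair}
Fix a good sample and a block. A function on the inputs of the block is
\emph{simple of size $\lambda$} if it has the form $x\mapsto U^\top x+V(x)$, where
\[
\|U\|_\infty\leq\lambda,\qquad |V|\leq\lambda\text{ on the axes},\qquad
V(x_q)=\sum_\omega c_\omega\Maj_q(\omega)\ \text{ with }\sum_\omega|c_\omega|\leq\lambda .
\]
These functions form a convex set. Such a function $F$ satisfies
\begin{equation}\label{eq:simple}
\max_x|F(x)|\leq C\sqrt\ell\,\lambda,\qquad
\Big|\sum_xY(x)F(x)\Big|\leq C\ell\sqrt N\,\lambda .
\end{equation}
The first bound holds because $\|x_q\|_1\leq C\sqrt\ell$. For the second, (G3)
bounds the contribution of the codewords by $(2\ell+1)b\lambda Z+\lambda Z$, and
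(G1) gives $|Y|\leq2C_0\sqrt N$ on each of the $4\ell+2$ axes.

The next lemma says that, on average, a pair reproduces the labels of the sample.

\begin{lemma}\label{le:pair}
Let $F(x)=\zeta(\Delta_+^\top x)-\zeta(\Delta_-^\top x)$, where $\Delta_\pm$ are
the weights of the two neurons of a pair. On each block, $F$ is simple of size
$C\gamma$. Its mean over the type is
\[
\E F(x)=\kappa\,Y(x)\,\I\{x\text{ is a codeword}\}+R(x),\qquad
\kappa=\frac{b\gamma\alpha}{8Z}\asymp\Gamma\ell^{-5/2},
\]
where $R$ is simple of size $C\Gamma$.
\end{lemma}
\begin{proof}
The component of $\Delta_\pm$ in the block is $\pm(A+I_\pm B)$, where $B$ comes
from the switch and $A$ from the other points. We claim that
\[
A=\gamma\sum_{j=1}^{2\ell}\omega_je_j+A',\qquad B=(\gamma+\gamma')u\xi e_0,\qquad
\|A'\|_\infty,\ |\gamma'|\leq C\Gamma .
\]
Indeed, by (G1) a labelled axis has coefficient within
$hC_0\sqrt N/n=C_0\Gamma$ of $\gamma$. By (G3) the codewords add at most
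$hbZ/n\leq C_0\Gamma$ in absolute value to each coordinate of $A$. Neither $A$ nor
$B$ depends on $\theta$.

From $\zeta(t)=(t+|t|)/2$ and $I_\pm\in\{0,1\}$ we get
\begin{equation}\label{eq:F}
F(x)=\Big(A+\frac{I_++I_-}{2}B\Big)^{\!\top}x+\frac{I_+-I_-}{2}\,Q(x),\qquad
Q(x)=|A^\top x+B^\top x|-|A^\top x| .
\end{equation}
We have $Q(\pm e_j)=0$ for $j\geq1$, and $Q(\pm e_0)=\gamma+O(\Gamma)$. At a
codeword,
\[
A^\top x_q=b\gamma\Big(\sum_{j\in q}\omega_j+O(\ell^{-2})\Big),\qquad
|B^\top x_q|=b\gamma\big(\tfrac12+O(\ell^{-3})\big).
\]
The sum is an odd integer. So $A^\top x_q$ has sign $\Maj_q(\omega)$ and exceeds
$B^\top x_q$ in absolute value, which gives
\[
Q(x_q)=\tfrac b2(\gamma+\gamma')\,u\xi\,\Maj_q(\omega).
\]
Hence $F$ is simple of size $C\gamma$.

By (G3), $|z|\leq Z$. Averaging over $\theta$ therefore turns $I_++I_-$ into
$|z|/Z$ and $I_+-I_-$ into $uz/Z$. Now $\E\omega_j=0$, and $u$ is centered and
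independent of $(z,\xi)$. So the mean of the vector in~\eqref{eq:F} has
coordinates $O(\Gamma)$, and the mean of the last term of $F$ is $O(\Gamma)$ on
the axes. At $x_q$ the mean of this last term is
\[
\frac{b\gamma}{4Z}\,\E[\xi z\Maj_q]+\frac b4\,\E\Big[\gamma'\xi\frac zZ\,\Maj_q\Big].
\]
By~\eqref{eq:four} and $\E\xi=0$, we have $\E[\xi z\Maj_q]=\alpha Y(x_q)/2$, so the
first summand is $\kappa Y(x_q)$. The second is a combination of the
$\Maj_q(\omega)$ whose coefficients do not depend on $q$ and have absolute sum at
most $C\Gamma$.
\end{proof}

\subsection*{The output of the network}
The network $f_*$ is $1/m$ times the sum of the functions $F$ of the pairs. Given
a good sample, these functions are i.i.d. Each of the three estimates below fails
with probability at most $C/n$.

\emph{Correlation with the labels.} For a pair, let $J=\E_S[yF(x)]$. Summing
over the $D$ blocks, Lemma~\ref{le:pair}, \eqref{eq:simple} and (G2) give
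\[
|J|\leq\frac{C\ell\gamma}{\sqrt N}\leq C\Gamma,\qquad
\E J\geq\frac\kappa3-\frac{C\ell\Gamma}{\sqrt N}\geq\frac\kappa3-C\Gamma\ell^{-3}.
\]
By Hoeffding's inequality, the average of $J$ over the pairs is within
$C\Gamma\sqrt{\ell/m}\leq C\Gamma\ell^{-3}$ of its mean. There are at least $m/4$
pairs and $\kappa\asymp\Gamma\ell^{-5/2}$, so for large $n$
\begin{equation}\label{eq:corr}
\E_S[yf_*(x)]\geq c\,\Gamma\ell^{-5/2}.
\end{equation}

\emph{Size of the output.} At every input, $|F|\leq C\sqrt\ell\gamma$. Since
$|Y(x_q)|\leq1$ by (G2), we also have $|\E F|\leq C\sqrt\ell\,\Gamma$. Hoeffding's
inequality and a union bound over the $e^{O(\ell)}$ inputs give
\[
\max_x|f_*(x)|\leq K:=C\big(\sqrt\ell\,\Gamma+s/\sqrt m\big).
\]
From~\eqref{eq:par} and $s\leq\sqrt m/\ell^3$ we get both
$K\leq C\ell^{-5/2}\leq1/4$ and $K\leq Cs\ell^{-7/2}$.

\emph{The quadratic term.} On a good sample,
$\|\Delta_r\|\leq C\gamma\sqrt{\ell D}\leq C\Gamma\sqrt{n/\ell}$ for all $r$.
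Apply Proposition~\ref{pr:known}(a) to the function $\min\{f^2,K^2\}$, which is
$2K$-Lipschitz in $f$. Using both bounds on $K$ and $s/\sqrt n\leq\Gamma$, we get
\begin{equation}\label{eq:quad}
|(\E_\cD-\E_S)f_*^2|\leq CK\big(\Gamma/\sqrt\ell+K\sqrt{\ell/n}\big)
\leq C\Gamma\ell^{-3},
\end{equation}
where $\cD=\cD_0$.

Under $\cD_0$ the label is centered and independent of the input, and $y^2=1$. So
\eqref{eq:corr}, \eqref{eq:quad} and~\eqref{eq:par} give, for large $n$,
\[
G[f_*]=2\,\E_S[yf_*(x)]+(\E_\cD-\E_S)f_*^2\geq c\,\Gamma\ell^{-5/2}\geq c\,\Psi_\beta .
\]
Thus~\eqref{eq:limit} holds with probability at least $1-C/n$ over the sample and
the types together. By Fubini's theorem, some fixed tie-free choice of types gives
the same probability over the sample alone. \qed

\section{Appendix: Proof of Theorem~\ref{th:small}}\label{app:small}
We first prescribe a trajectory for each sample, and then choose an activation for
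which these trajectories are those of GD.

Apply Proposition~\ref{pr:limit} with $\beta=\infty$, and embed the inputs in the
orthogonal complement of the $w_r(t_0)$. For each point $z=(x,y)$ of the support,
replace $x$ by a nearby unit vector $\tilde x_z$. We choose these vectors
generically, so that no two are orthogonal and the numbers
$w_r(t_0)^\top\tilde x_z$ are distinct and nonzero. This defines $\cD$. We identify
a sample $S$ with its vector of counts $(n_z)$, and consider only the finitely
many samples for which~\eqref{eq:limit} holds.

Choose an integer $k$ such that $h'=10h/k\leq\min\{\beta,h\}$. For
$1\leq j\leq k+1$ prescribe
\begin{equation}\label{eq:traj}
w_r(t_j)=w_r(t_{j-1})+\frac{h'a_r}{n}\sum_zn_z\,c_{j,r,z,S}\,\tilde x_z .
\end{equation}
The coefficients are free variables, except that $c_{1,r,z,S}=c_{1,r,z}$ does not
depend on $S$. Their \emph{nominal} values are $0$ for $j=1$, and
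$\frac y5\I\{T_r(z)+a_rg_r^\top x>0\}$ for $j\geq2$. With nominal values and
unperturbed inputs, $w_r(t_j)=w_r(t_0)+2\frac{j-1}{k}\Delta_r$ for $j\geq1$. The
network with activation $\zeta_0=\frac12\mathrm{ReLU}$ then equals $0$ at $t_0$ and
$\frac{j-1}{k}f_*$ at $t_j$. By continuity, if the $\tilde x_z$ are close enough to
the original inputs, there is a neighborhood of the nominal values on which
\begin{equation}\label{eq:nb}
|c_{j,r,z,S}|\leq\tfrac14,\qquad|f|\leq\tfrac13\text{ on the support at all times},
\qquad G\geq c\Psi_\infty\text{ at }t_{k+1}.
\end{equation}

Consider the preactivations $w_r(t_j)^\top\tilde x_z$. They are indexed by $(r,z)$
for $j=0$ and by $(j,r,z,S)$ for $j\geq1$. Each is an affine function of the free
variables, and these functions are pairwise distinct:
\begin{itemize}
\item the constant term, which is nonzero, determines $(r,z)$;
\item the last step whose variables appear determines $j$;
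\item for $j\geq1$, the variables $c_{1,r,z'}$ have coefficients
$h'a_rn_{z'}\tilde x_{z'}^\top\tilde x_z/n$, which determine $S$.
\end{itemize}
Avoiding finitely many hyperplanes, we can thus fix the variables so that
\eqref{eq:nb} holds and all the preactivations are distinct nonzero numbers.

For $z=(x,y)$ let $v_z(t_j)=f(W(t_j),\tilde x_z)-y$, computed with $\zeta_0$. Then
$|v_z(t_j)|\geq2/3$. To the number $w_r(t_j)^\top\tilde x_z$, for $0\leq j\leq k$,
assign the slope $-c_{j+1,r,z,S}/v_z(t_j)\in[-\frac38,\frac38]$. For $j=0$ this
slope does not depend on $S$, so no number receives two slopes. Around each of these
numbers take a small interval that contains neither $0$ nor another
preactivation, the intervals being disjoint. Modify $\zeta_0$ inside each interval
so that its value at the center is unchanged and its derivative there is the
assigned slope. Since the slopes of $\zeta_0$ are $0$ and $\frac12$, the result
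$\zeta$ can be made piecewise linear and $1$-Lipschitz.

The activations $\zeta$ and $\zeta_0$ agree at all the preactivations. By
induction on $j$, \eqref{eq:traj} is exactly the iteration~\eqref{eq:gd} for
$\zeta$ with constant rate $h'$. The total time is $(k+1)h'\leq11h\leq\tau$. The
theorem follows from~\eqref{eq:lam} and~\eqref{eq:nb}. \qed

\section{Appendix: Proof for Example~\ref{ex}}\label{app:ex}
Let $N=n/D\geq\log^2n$ and $\varrho\leq1/2$. Let $n_b,n'_b$ count the occurrences
of $e_b,e'_b$, and let $Y_b$ be the sum of the labels at $e'_b$. By Bernstein's
inequality, with probability $1-o(1)$ as $n\to\infty$, the quantities
\[
\delta_b=n_b-\varrho N,\qquad\delta'_b=n'_b-(1-\varrho)N,\qquad Y_b
\]
are all at most $C\sqrt{N\log n}=o(N)$ in absolute value. On this event
$h_2\lambda_{\max}(\Sigma_S)\leq\beta$.

Fix such a sample and the vectors $w_r(t_0)/\sigma$, and let $\sigma\to0$. The
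errors $v_i$ at $t_0$ and $t_1$ tend to $-y_i$, and $h_1/\sigma\to\infty$. In plane
$b$, a neuron that is initially active on $e_b$ is active on both inputs after the
first step if $a_r=1$, and on neither if $a_r=-1$. A neuron initially active on
$e'_b$ alone becomes active on both inputs if $a_rY_b>0$, and on neither if
$a_rY_b<0$. If $Y_b=0$, it keeps its activations and its displacement tends to
$0$. A neuron active on neither input does not move. At the second step, a neuron
active on both inputs goes to $a_r\frac{\beta}{2N}(n_be_b+Y_be'_b)$ in the limit.
It then contributes to the output only if $a_r=1$.

Let $\pi_b$ be the fraction of the $m$ neurons that have $a_r=1$ and are initially
active on $e_b$. Let $\pi'_b$ be the fraction that have $a_r=1$ and are initially
active on $e'_b$ but not on $e_b$. For $x\in\{e_b,e'_b\}$ the final output tends to
\[
f(x)=\big(\pi_b+\pi'_b\I\{Y_b>0\}\big)\frac{\beta}{2N}(n_be_b+Y_be'_b)^\top x .
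\]
Hence $0\leq f\leq\beta\varrho$ and
$f(e'_b)=\frac{\beta\varrho}{4}(\pi_b+\pi'_b\I\{Y_b>0\}+o(1))$. Expanding the
squares,
\[
G[f]=\frac1n\sum_b\Big(2Y_bf(e'_b)+\delta_b\big(2f(e_b)-f(e_b)^2\big)
-\delta'_bf(e'_b)^2\Big)\geq\frac{\beta\varrho}{2}(X-R),
\]
where
\[
X=\frac1n\sum_b\big(\pi_bY_b+\pi'_b\max\{Y_b,0\}\big),\qquad
R=\frac1n\sum_b\big(4|\delta_b|+2\varrho|\delta'_b|+o(1)|Y_b|\big).
\]

We estimate $X$ and $R$ without conditioning. The variable $Y_b$ is symmetric and
independent of $(\pi_b,\pi'_b)$, with $N/2\leq\E Y_b^2\leq N$ and
$\E Y_b^4\leq4N^2$. H\"older's inequality gives $\E\max\{Y_b,0\}\geq c\sqrt N$. As
$\E\pi'_b=1/12$, we get $\E X\geq c/\sqrt N$. Minkowski's inequality gives
$\E X^2\leq1/N$. By the Cauchy--Schwarz inequality,
$\Pr(X\geq\frac12\E X)\geq(\E X)^2/(4\E X^2)\geq c$. These constants do not depend
on $\varrho$.

On the other hand, $\E R\leq(4\sqrt\varrho+2\varrho+o(1))/\sqrt N$. For a small
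enough constant $\varrho$, Markov's inequality then gives $X-R\geq c/\sqrt N$ with
probability at least $c$. With probability at least $c$ we therefore have
$G[f]\geq c\beta/\sqrt N=c\sqrt{\beta\tau/n}$. The outputs converge almost surely as
$\sigma\to0$, so the same holds, with smaller constants, for all sufficiently small
$\sigma$. \qed

\end{document}
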